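# Finite Dominating Sets for Weber Problems with Polyhedral Gauges and High-Speed Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Weber problem one looks for a point minimizing a weighted sum of distances from $M$ demand points. We measure distances by a polyhedral gauge and let travel be faster, by constant factors, inside $L$ given convex polyhedra. For lines, rays and segments in the plane, Körner and Schöbel found a finite dominating set with $O(\delta^4L^4M^2)$ points, where $\delta$ is the number of fundamental directions.

We show that for such curves the worst-case size of a smallest dominating set, valid for all weights, is $\Theta(\delta^n(M+L)^n)$ in every fixed dimension $n\ge2$. Here $\delta$ counts the faces of the unit ball of dimension at most $n-2$, and the lower bound requires $\delta$ and $M$ to exceed constants depending on $n$. In the plane, a dominating set of polynomial size also exists for high-speed polygons. For $n\geq3$, two-dimensional high-speed polyhedra can force exponential size, even in the rectangular metric.

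## 1 Introduction

Many continuous location problems are solved by means of a *finite dominating set* (FDS), a finite set that contains an optimal location for every choice of weights. For the Weber problem with polyhedral gauges such a set goes back to Durier and Michelot [8].

Fast connections with fixed access points are treated in [4] and [17]. Körner and Schöbel [13] consider lines, rays and segments in the plane that may be entered and left anywhere. Their main theorem gives an FDS, whose size they bound by $O(\delta^4L^4M^2)$ [13, Theorem 7 and Lemma 8]. Shortest paths in planar networks of this kind are studied in [1] and [9], and in [7] a single high-speed line is located together with the facility. Location in $\mathbb R^n$ with one separating or rapid-transit hyperplane is the subject of [2]. In [14], polyhedral subdivisions are handled by mixed-integer conic programming, for paths that visit each region at most once. We know of no smaller FDS for the model of [13], and of no polynomial FDS for general high-speed polygons or for high-speed curves in higher dimensions.

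In this paper the high-speed sets are convex polyhedra in $\mathbb R^n$, with $n\ge2$ fixed, described by $E$ linear inequalities in total. We prove the following for polyhedral gauges.

- For high-speed curves there is an FDS of size $O(\delta^n(M+L)^n)$ that does not depend on the speeds. For rational data the problem is solvable in polynomial time (Theorem 7 and Corollary 8).
- This order is optimal in $\delta$, $M$ and $L$ simultaneously, once $\delta$ is large enough and $M\ge 2^n+2n$ (Theorem 9).
- For high-speed polygons in the plane there is an FDS of size $\delta^2M^2E^{O(1)}$ (Theorem 10).
- For $n\ge3$ there are instances with $k+2$ demand points and $3k+1$ high-speed polyhedra of dimension at most two in which every FDS has at least $2^k-1$ points (Theorem 12).

Consequently, high-speed polyhedra of dimension at most $d$ in $\mathbb R^n$ always admit an FDS of size polynomial in $\delta$, $M$ and $E$ **if and only if $d\le 1$ or $n=2$**. In the classification scheme of Hamacher and Nickel [11], our problem is $1/\mathbb R^n/(H,\Lambda)/\gamma_H/\sum$.

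Section 2 introduces the model and two general tools. Section 3 deals with shortest paths. Curves are treated in Section 4, polygons in Section 5, and surfaces in higher dimensions in Section 6. We close with open questions.

## 2 Polyhedral gauges and high-speed polyhedra

Let $\mathcal B\subset\mathbb R^n$ be a polytope with the origin in its interior, and let $\gamma$ be its gauge. We do not assume symmetry. The *fundamental cones* are $\{0\}$ and the cones over the proper faces of $\mathcal B$. Their relative interiors partition $\mathbb R^n$, and $\gamma$ is linear on each cone. Let $\delta$ be the number of nonempty faces of $\mathcal B$ of dimension at most $n-2$. For $n=2$ this is the number of fundamental directions.

Let $H$ be a set of $L$ closed convex polyhedra of positive dimension, with *speed factors* $\lambda(h)\in(0,1)$ collected in $\Lambda$. The polyhedra may overlap and may be unbounded. One-dimensional ones are called *curves*, and $\mathcal E(H)$ is the set of their end points. It is convenient to put $\lambda(\mathbb R^n)=1$.

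**Definition 1.** The *carrier* of a segment $[p,q]$ is a set $h\in H\cup\{\mathbb R^n\}$ that contains it and has the smallest factor, with ties broken arbitrarily. We put $c(p,q)=\lambda(h)\gamma(q-p)$. A *path* $[z_0,\dots,z_k]$ has the *links* $[z_{i-1},z_i]$ and the length $\sum_i c(z_{i-1},z_i)$. The *high-speed gauge distance* $\gamma_H(x,y)$ is the infimum of the lengths of paths from $x$ to $y$.

Given demand points $D=\{a_1,\dots,a_M\}$ and positive weights $w_m$, we minimize
$$f_H(x)=\sum_{m=1}^M w_m\gamma_H(a_m,x).$$
An FDS must contain a minimizer for all positive weights.

The distance satisfies the triangle inequality and $\lambda_{\min}\gamma(y-x)\le\gamma_H(x,y)\le\gamma(y-x)$, where $\lambda_{\min}$ is the smallest factor. Hence $\gamma_H(a,\cdot)$ is Lipschitz and coercive, and $f_H$ has a minimizer.

**Lemma 1.** *Shortest paths exist, and $\gamma_H(a,\cdot)$ is the minimum of finitely many polyhedral convex functions with values in $\mathbb R\cup\{\infty\}$.*

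*Proof.* Suppose that two links have the same carrier $h$ and that no link between them has a smaller factor. Replacing the whole stretch by one link in $h$ does not increase the length. Repeat this as long as possible. Then, in every subpath, a carrier of smallest factor occurs only once. By induction, a subpath with $j$ different carriers has fewer than $2^j$ links.

So finitely many sequences of carriers suffice. For each of them, the least length is the value of a linear program that is bounded below and whose right-hand side depends affinely on the destination. □

Our upper bounds use the following local property.

**Definition 2.** A function $u$ is *capped* at $x$ if some affine function $\ell$ satisfies $\ell(x)=u(x)$ and $\ell\ge u$ near $x$. For a finite set $\mathcal G$ of hyperplanes, $\mathcal P(\mathcal G)$ denotes the set of vertices of their arrangement.

**Lemma 2.** *Let $\mathcal G$ be a finite set of hyperplanes whose normals span $\mathbb R^n$. Let $\Omega$ be a union of closed full-dimensional cells of $\mathcal G$ that contains all optimal locations, for all weights. If every $\gamma_H(a_m,\cdot)$ is capped at every point of $\Omega\setminus\bigcup\mathcal G$, then $\mathcal P(\mathcal G)$ is an FDS.*

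*Proof.* A continuous function $u$ on an interval that is capped everywhere is concave. Otherwise, after subtracting a chord, $u$ has a negative minimum between the ends of the chord. At the leftmost minimizer the cap has a local minimum, so it is constant. Then $u$ is constant near that point, a contradiction.

Hence $f_H$ is concave on each open cell in $\Omega$, and by continuity on its closure. The cells are pointed polyhedra. A concave function that attains its minimum on a pointed polyhedron attains it at a vertex. □

For lower bounds we need a way to force points into every FDS.

**Definition 3.** A *combination* is a function $\sum_m w_m\gamma_H(a_m,\cdot)$ with $w_m\ge0$, not all zero. A set is *selectable* if it is the set of all minimizers of a combination.

**Lemma 3.**

(a) *Let $F$ be a real-valued, coercive minimum of finitely many polyhedral convex functions, with set of minimizers $Z$. Then $F\ge\min F+\kappa\operatorname{dist}(\cdot,Z)$ for some $\kappa>0$.*

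(b) *If $Z$ is selectable and $G$ is a combination, then the minimizers of $G$ on $Z$ form a selectable set.*

(c) *If $\{x\}$ is selectable, then $x$ belongs to every FDS.*

*Proof.* (a) By Hoffman's error bound [12], the distance from a nonempty polyhedron is at most a constant times the largest violation of its inequalities. So each of the convex functions $F_j\not\equiv\infty$ satisfies $F_j\ge\min F_j+\kappa_j\operatorname{dist}(\cdot,Z_j)$, where $\kappa_j>0$ and $Z_j$ is its compact set of minimizers. If $\min F_j=\min F$, then $Z_j\subseteq Z$. Otherwise, for small $\kappa$, the difference $\min F_j-\min F$ exceeds $\kappa\max_{z\in Z_j}\operatorname{dist}(z,Z)$.

(b) Let $F$ select $Z$. By Lemma 1, part (a) applies to $F$. As $G$ is Lipschitz, $WF+G$ selects the required set for large $W$.

(c) Apply the proof of (b) with $G=\sum_m\gamma_H(a_m,\cdot)$. This makes $x$ the unique minimizer for strictly positive weights. □

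## 3 Structure of shortest paths

### 3.1 Curves in any dimension

In the plane, a transfer between two curves can be slid to a special position [13, Theorem 2], see also [1] and [9]. The following variant of this idea uses only convexity and works in all dimensions.

**Lemma 4.** *If $H$ consists of curves, $n$ is fixed and the data are rational, then $\gamma_H(a,x)$ can be computed in polynomial time.*

*Proof.* Take each curve with both orientations. On an oriented curve $h$, choose an affine function $\varphi_h$ such that riding forward from $p$ to $q$ costs $\varphi_h(q)-\varphi_h(p)$. Regard $\{a\}$ and $\{x\}$ as degenerate curves with $\varphi=0$. On $h\times h'$ define the convex function
$$\Phi_{h,h'}(q,p)=\varphi_h(q)+\gamma(p-q)-\varphi_{h'}(p).$$
For each ordered pair for which a minimizer exists, fix one by linear programming.

Write a shortest path as $a=q_0,p_1,q_1,\dots,p_k,q_k,p_{k+1}=x$. Here $[p_i,q_i]$ is a forward ride on $h_i$, and the other links, which may be degenerate, are charged by $\gamma$. With $h_0=\{a\}$ and $h_{k+1}=\{x\}$, the length is $\sum_{i=0}^k\Phi_{h_i,h_{i+1}}(q_i,p_{i+1})$.

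Choose such a path with $k$ minimal. Then $p_i\ne q_i$ for $1\le i\le k$, so small changes of $(q_i,p_{i+1})$ within $h_i\times h_{i+1}$ are feasible. This pair is therefore a local, hence global, minimizer of $\Phi_{h_i,h_{i+1}}$. Move all pairs linearly to the fixed minimizers. The length stays constant, and by minimality of $k$ no ride shrinks to a point on the way.

Thus some shortest path has all its points in a known set of $O((L+1)^2)$ points. It can be found in the complete digraph on this set with costs $c$. □

### 3.2 Polygons in the plane

The rest of this section is needed only in Section 5. Let $n=2$, and let $a$ and all $h\in H$ lie in a triangle $\Omega$. Fix a triangulation of $\Omega$ with $N$ edges in which $a$ is a vertex and every $h$ is a union of faces. For an edge or triangle $t$, let $\lambda(t)$ be the smallest factor of a set in $H\cup\{\mathbb R^2\}$ containing $t$. Then $\lambda(e)\le\lambda(T)$ whenever $e$ is a side of $T$.

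Intermediate points outside $\Omega$ can be deleted from a path, and links can be subdivided, without increasing the length. So for $x\in\Omega$ there is a shortest path from $a$ to $x$ each of whose links lies in a triangle. We call such a path *reduced* if it has as few links as possible. Each link either lies in an edge or *crosses* a triangle, that is, meets its interior. By minimality, a reduced path has the following properties.

- **(R1)** It does not meet itself.
- **(R2)** Consecutive links do not cross the same triangle. In particular, all intermediate points lie on edges.
- **(R3)** If its points $z_i,z_j$ with $j\ge i+2$ lie on an edge $e$, then the subpath between them is strictly shorter than $\lambda(e)\gamma(z_j-z_i)$.

**Definition 4.** A *chain* is a subpath $[z_1,\dots,z_k]$ of a reduced path such that every $z_i$ lies in the relative interior of an edge $e_i$ and every link $[z_i,z_{i+1}]$ crosses a triangle $T_i$.

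A chain may return to an edge many times, and the argument of Lemma 1 bounds its length only exponentially. For Euclidean weighted regions, Mitchell and Papadimitriou [15] give a quadratic bound. We need a polynomial bound for gauges, including asymmetric ones.

We use the following fact [10]. For finitely many non-vertical segments with disjoint relative interiors, the relation "lies below, on some vertical line meeting both relative interiors" has no cycles.

**Lemma 5.** *Every chain has at most $K=O(N^4)$ points.*

*Proof.* Let $k\ge2$. At each $z_i$ the chain passes $e_i$ in one of two directions; at $z_1$ and $z_k$ the single link determines the direction. A *gap* is a pair $(i,j)$ with $i<j$ and $e_i=e_j$ such that no point of the chain lies between $z_i$ and $z_j$. It is *parallel* if the two directions agree, and *opposed* otherwise.

**Corridors.** The *successor* of a parallel gap $(i,j)$ is $(i+1,j+1)$, and that of an opposed gap is $(i+1,j-1)$, provided this pair is a gap. In both cases the two links leading to the successor cross $T_i$. In the opposed case, (R2) gives $i+1<j-1$. The successor map is injective, preserves the type and increases $i$. So it splits the gaps into maximal sequences, which we call *corridors*.

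A gap can lack a successor for three reasons.

1. It is parallel and $j=k$. This applies to at most two gaps.
2. The two links lead to different sides of $T_i$. The links crossing $T_i$ are disjoint, so along $e_i$ those leading to one side precede those leading to the other. This case therefore occurs at most once for each edge and adjacent triangle.
3. The two links lead to the same side, but some $z_l$ lies between their ends. A link of $z_l$ crossing $T_i$ would have to end inside the gap. So there is no such link, and $l\in\{1,k\}$. Each of these two points is enclosed in this way for at most one gap.

Hence there are at most $c_0=2N+4$ corridors.

**An opposed corridor has at most $N$ gaps on any edge.** Write its gaps as pairs of points $p_s=z_{i+s}$, $q_s=z_{j-s}$ on edges $f_s$, for $s=0,1,\dots$. Since edges have at most $N$ different factors, it suffices to show that $f_t=f_{t'}$ with $t<t'$ implies
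$$\min_{s\le t'}\lambda(f_s)<\min_{s\le t}\lambda(f_s).$$
Suppose instead that some $s\le t$ attains the minimum on the left. Then all triangles of the corridor between positions $s$ and $t'$ have factor at least $\lambda(f_s)$. For $s\le r\le t'$, property (R3) gives
$$\gamma(q_s-p_s)>\gamma(p_r-p_s)+\gamma(q_s-q_r).$$
Choose a linear function $\xi\le\gamma$ with $\xi(q_s-p_s)=\gamma(q_s-p_s)$. Then
$$\xi(q_r-p_r)=\xi(q_s-p_s)-\xi(p_r-p_s)-\xi(q_s-q_r)>0\qquad(s\le r\le t').$$

Use $\xi$ as the horizontal coordinate, and let $s\le r<t'$. The two links between $f_r$ and $f_{r+1}$ are disjoint. So $q_r-p_r$ and $q_{r+1}-p_{r+1}$ both point towards the common vertex of these edges, or both point away from it. Hence both edges leave that vertex to the left, or both to the right. One of them lies below the other, with the triangle in between. Consecutive triangles lie on opposite sides of their common edge, so $f_s,\dots,f_{t'}$ ascends throughout or descends throughout. By [10] this contradicts $f_t=f_{t'}$.

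**Runs.** Each edge thus carries at most $c_0N$ opposed gaps. They divide the points on the edge into at most $c_0N+1$ *runs*, within which all directions agree.

The indices in a run are monotone along the edge, by the argument familiar from the Poincaré–Bendixson theorem. Indeed, let $I$ be the segment spanned by the run, and let $z_i,z_j$ be successive visits to $I$. The subpath between them and $[z_j,z_i]$ form a Jordan curve. After $z_j$ the chain stays in one component of its complement, since the chain does not meet itself and passes $I$ in one direction only. This component meets $I$ only beyond $z_j$, as seen from $z_i$.

Suppose that a run has more than $c_0$ gaps. Then two of them, $(i,j)$ and $(i',j')$, belong to one corridor, and by monotonicity we may assume $j\le i'$. With $\tau=j-i$ we obtain $e_l=e_{l+\tau}$ for $i\le l\le j$. Choose $l$ in this range with $\lambda(e_l)$ minimal. All triangles crossed between $z_l$ and $z_{l+\tau}$ then have factor at least $\lambda(e_l)$. This subpath has length at least $\lambda(e_l)\gamma(z_{l+\tau}-z_l)$, contrary to (R3).

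Altogether $k\le N(c_0N+1)(c_0+1)=:K$. □

**Definition 5.** A *sleeve* from a vertex $v$ is a sequence $\sigma=(T_1,\dots,T_k)$ of triangles such that $v\in T_1$, each $e_i=T_i\cap T_{i+1}$ is an edge, $v\notin e_1$, and $e_{i+1}\ne e_i$. Its *exits* are the sides of $T_k$ other than $e_{k-1}$, or the side opposite to $v$ if $k=1$. For $y\in T_k$ put
$$g_\sigma(y)=\min\Big\{\sum_{i=1}^k\lambda(T_i)\gamma(z_i-z_{i-1}) : z_0=v,\ z_i\in e_i\ (0<i<k),\ z_k=y\Big\}.$$

Clearly $g_\sigma\ge\gamma_H(v,\cdot)$ on $T_k$. There may be exponentially many sleeves, but few are needed. The count below adapts the "one angle, one split" idea of Chen and Han [5]; see [6] for convex distance functions on polyhedral surfaces.

**Lemma 6.**

(a) *If $\sigma$ has $k$ triangles, then $g_\sigma$ is a maximum of at most $\delta k$ affine functions, and it is locally affine outside at most $\delta k$ lines.*

(b) *For each vertex $v$ there is a set $\Sigma_v$ of $O(NK^2)$ sleeves from $v$, each with at most $K+1$ triangles, with the following property. If $\sigma$ is a sleeve from $v$ with at most $K+1$ triangles and $y$ lies in its last triangle $T$, then some $\sigma'\in\Sigma_v$ ends in $T$ and has $g_{\sigma'}(y)\le g_\sigma(y)$.*

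*Proof.* (a) The case $k=1$ is clear. For $k>1$ choose coordinates $(s,t)$ with $e_{k-1}\subset\{t=0\}$ and $T_k\subset\{t\ge0\}$. For $t\ge0$ we have
$$\lambda(T_k)\gamma(s,t)=\max_{\alpha\in J}\,\big(\alpha s+\beta(\alpha)t\big),$$
where $J$ is a compact interval and the concave function $\beta$ describes the upper boundary of the scaled polar polygon of $\mathcal B$. It has at most $\delta$ breakpoints, counting the ends of $J$.

Let $g$ be the restriction of $g_{(T_1,\dots,T_{k-1})}$ to $e_{k-1}$. The breakpoints of its convex conjugate $g^*$ are the slopes of $g$, of which there are at most $\delta(k-1)$. By the minimax theorem,
$$g_\sigma(s,t)=\max_{\alpha\in J}\,\big(\alpha s+\beta(\alpha)t-g^*(\alpha)\big).$$
The bracket is concave and piecewise linear in $\alpha$, with breakpoints in a fixed set of at most $\delta k$ values. These give affine functions with different coefficients of $s$. By concavity, the maximum is attained by just one of them unless two consecutive ones tie. Each such tie defines a line.

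(b) For a triangle $T$ and a side $e$, let $G_k^{T,e}$ be the minimum on $e$ of all $g_\sigma$ with $k$ triangles, last triangle $T$ and exit $e$. Pairs $(T,e)$ without such a sleeve are ignored. Divide $e$ into as few intervals as possible on each of which $G_k^{T,e}$ equals a single one of these $g_\sigma$. Call the intervals *windows*, and let $W_k$ be their number over all pairs. We have $W_1\le2N$, and we claim that $W_{k+1}\le W_k+2N$.

Let $T'$ be the triangle on the other side of $e$, if there is one. For $y\in T'$ put
$$F_e(y)=\min_{x\in e}\,\big(G_k^{T,e}(x)+\lambda(T')\gamma(y-x)\big).$$
If a minimizer lies in a window of $\sigma$, then $F_e(y)=g_{(\sigma,T')}(y)$. Moreover, whenever two segments $[x,y]$ and $[x',y']$ meet, the triangle inequality gives
$$\gamma(y'-x)+\gamma(y-x')\le\gamma(y-x)+\gamma(y'-x').\tag{1}$$
Let $y$ travel along the other two sides of $T'$, from one end of $e$ to the other. By (1), the minimizer closest to the first end moves monotonically. So if $e$ has $w$ windows, then $F_e$ needs at most $w+1$ intervals on these two sides together.

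On a side $e'$ of $T'$ we have $G_{k+1}^{T',e'}=\min(F_e,F_{e''})$, where $e$ and $e''$ are the other two sides and a missing function is omitted. Again by (1), $F_e-F_{e''}$ is monotone along $e'$. Hence the minimum needs no more intervals than the two functions together. Summing over the at most $2N$ pairs $(T,e)$ proves the claim, so $W_k\le2Nk$.

Let $\Sigma_v$ consist of the sleeves with one triangle and of the extensions $(\sigma,T')$ belonging to the windows with $k\le K$. Any sleeve with $k+1$ triangles that enters its last triangle $T'$ through $e$ has value at least $F_e(y)$ at $y$. This value is attained by a member of $\Sigma_v$. □

## 4 Discretization for high-speed curves in $\mathbb R^n$

Let $H$ consist of curves, and write $l(h)$ for the line containing $h$. The grid $\mathcal G$ consists of

1. the hyperplanes $p+\operatorname{span}C$, for $p\in D\cup\mathcal E(H)$ and fundamental cones $C$ of dimension $n-1$;
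2. one hyperplane containing $l(h)+\operatorname{span}C$, for each $h\in H$ and each fundamental cone $C$ for which this set is not $\mathbb R^n$.

This grid does not depend on the speed factors. In the plane, the second family consists just of the lines $l(h)$. The grid of [13] also has rays starting at intersections of curves and at projections of points onto curves. These turn out to be unnecessary.

**Theorem 7.** *For every $n\ge2$, every polyhedral gauge and every set $H$ of high-speed curves, $\mathcal P(\mathcal G)$ is an FDS for $1/\mathbb R^n/(H,\Lambda)/\gamma_H/\sum$.*

*Proof.* Fundamental cones are pointed, so the normals of $\mathcal G$ span $\mathbb R^n$. By Lemma 2 it suffices to show that $u=\gamma_H(a,\cdot)$ is capped at $x$, for $a\in D$ and $x\notin\bigcup\mathcal G$.

Take a shortest path from $a$ to $x$ with the fewest links. Let $[p,q]$ be its last link carried by a curve $h$, so that $p\ne q$. If there is no such link, put $q=a$. In both cases $u(x)=u(q)+\gamma(x-q)$. Let $C$ be the fundamental cone with $x-q$ in its relative interior.

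**The case $q\in D\cup\mathcal E(H)$.** Since $x$ avoids the first family of hyperplanes, $C$ has dimension $n$. So $y\mapsto u(q)+\gamma(y-q)$ is affine near $x$ and caps $u$ there.

**The remaining case.** Now $q$ lies in the relative interior of $h$. Put $v=q-p$. We have $x\in l(h)+\operatorname{span}C$, and $x$ avoids the second family. Hence $\mathbb Rv+\operatorname{span}C=\mathbb R^n$. Choose a linear function $t$ with $z-t(z)v\in\operatorname{span}C$ for all $z$, and move the exit point to
$$q(y)=q+t(y-x)\,v.$$
For $y$ near $x$ we have $q(y)\in h$, $y-q(y)\in C$ and $1+t(y-x)>0$. Therefore
$$u(y)\le u(p)+\lambda(h)\big(1+t(y-x)\big)\gamma(v)+\gamma\big(y-q(y)\big),$$
with equality at $y=x$. The right-hand side is affine near $x$, because $\gamma$ is linear on $C$. □

**Corollary 8.** *The set $\mathcal P(\mathcal G)$ has at most $\binom{\delta(M+4L)}{n}$ points, and at most $\binom{\delta(M+2L)+L}{2}$ points if $n=2$. For fixed $n$ and rational data, the Weber problem with high-speed curves is solvable in polynomial time.*

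*Proof.* The first family has at most $\delta(M+2L)$ members. The second has at most $(\delta+1)L\le 2\delta L$, and at most $L$ if $n=2$. Each vertex is determined by $n$ hyperplanes. For rational data the hyperplanes can be computed by linear algebra, and $f_H$ can be evaluated at every vertex by Lemma 4. □

The next theorem shows that no other construction gives a better order, even if the number of demand points is bounded.

**Theorem 9.** *For each $n\ge2$ there are constants $c_n>0$ and $\delta_n$ with the following property. For all $\delta\ge\delta_n$, $M\ge2^n+2n$ and $L\ge0$, there is an instance with high-speed segments and parameters at most $\delta,M,L$ in which every FDS has at least $c_n\delta^n(M+L)^n$ points.*

*Proof.* Fix integers $m,r\ge1$. Let $R$ be sufficiently large in terms of $n,m,r$, and put $\theta=1/(4rR)$. Write $\mathbf e_i$ for the unit vectors and $i'$ for the cyclic successor of $i\in\{1,\dots,n\}$.

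**The gauge.** Put
$$\gamma_i^+(y)=\max_{l\in\mathbb Z,\,|l|\le r}\Big(l\theta y_i+\big(1-\tfrac12l^2\theta^2\big)y_{i'}\Big),\qquad \gamma_i^-(y)=\theta|y_i|-y_{i'},$$
and let $\gamma$ be the maximum of $\frac23\|y\|_1$ and these $2n$ functions. Then $\gamma\ge\|\cdot\|_\infty$, and $\gamma_i^\pm(y)\to\pm y_{i'}$ as $R\to\infty$, uniformly on the unit sphere.

In the limit, at most one of the $2n$ functions attains the maximum at any $y\ne0$, because $\frac23\cdot2>1$. By compactness the same holds for large $R$. Where $\gamma_i^+$ attains the maximum we have $y_{i'}>0$, so only one or two consecutive values of $l$ are active. A face of $\mathcal B$ is determined by its active linear functions. Hence $\mathcal B$ has $O(r)$ faces, with a constant depending only on $n$.

**Linear terms.** Put $S=10(m+1)$ and place demand points at $Ss$ for all $s\in\{\pm1\}^n$. Reaching any curve from these points will cost at least $R/2$, so the curves do not affect the minimizers of the sum of their distances. We have $\gamma(x-Ss)\ge\frac23\|x-Ss\|_1$, with equality for $x\in[0,m+1]^n$. Also $\sum_s\|x-Ss\|_1$ is minimal exactly on $[-S,S]^n$. So the sum of the distances selects a set $Z$ with
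$$[0,m+1]^n\subseteq Z\subseteq[-S,S]^n,$$
and on $Z$ we have $\gamma_H(Ss,x)=\frac23(nS-\langle s,x\rangle)$. Up to a constant, every linear function on $Z$ is therefore a combination.

**The target points.** Put $p_{ij}=j\mathbf e_i-R\mathbf e_{i'}$ for $1\le j\le m$. On $Z$ we have $\gamma(x-p_{ij})=\gamma_i^+(x-p_{ij})$. This convex function has kinks along the hyperplanes
$$x_i-j=\big(l+\tfrac12\big)\theta\,(x_{i'}+R),\qquad -r\le l<r,$$
which tend to $x_i=j+(l+\frac12)/(4r)$ as $R\to\infty$. Choose a pair $(j_i,l_i)$ for each $i$. The corresponding $n$ hyperplanes meet in a single point $x^*$ in the interior of the cube
$$Q=\prod_i\big[j_i-\tfrac12,\,j_i+\tfrac12\big]\subseteq Z.$$
This gives $(2rm)^n$ different points. The convex function $G(x)=\sum_i\gamma_i^+(x-p_{ij_i})$ has a full-dimensional subdifferential at $x^*$. After a suitable linear function is added, $x^*$ is its unique minimizer.

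**Many demand points.** Use no curves, and make all $p_{ij}$ demand points. By Lemma 3, every target point lies in every FDS. This instance has $2^n+nm$ demand points.

**Many curves.** Instead, add two demand points and $2m$ segments for each $i$.

- Take $a_i=-(R+1)\mathbf e_{i'}$ and the segments $[a_i,p_{ij}]$. Choose their factors so that the ride from $a_i$ to $p_{ij}$ costs $\frac14$.
- Take $b_i=\frac12\mathbf e_i+R\mathbf e_{i'}$ and the segments $[j-\frac12,j+\frac12]\,\mathbf e_i+R\mathbf e_{i'}$. Choose their factors so that riding the $j$-th one in direction $\mathbf e_i$ costs $\mu_j$, where $0<\mu_1<\dots<\mu_m<\theta$.

These $2n$ groups have diameter $O(m)$ and are at distance at least $R-O(m)$ from each other and from $Z$. A path from $a_i$ or $b_i$ to $Z$ that visits another group has length at least $2R-O(m)$, whereas the direct link has length $R+O(m)$. So we need only consider paths that use the group of their starting point. Let $x\in Z$.

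On such a path from $a_i$, every link costs at least a quarter of the increase in coordinate $i'$. Reaching $q=a_i+\tau(p_{ij}-a_i)$, with $0\le\tau\le1$, thus costs $\tau/4$. Each linear piece of $\gamma_i^+$ is at least $\frac12$ at $p_{ij}-a_i$, so $\gamma(x-q)\ge\gamma(x-p_{ij})+(1-\tau)/2$. Hence it is best to leave at an end point:
$$\gamma_H(a_i,x)=\tfrac14+\min_j\gamma_i^+(x-p_{ij}).\tag{2}$$

Let $\psi$ be the convex function with $\psi(\frac12)=0$, slope $\mu_j$ on $[j-\frac12,j+\frac12]$, and slopes $-\theta$ and $\theta$ to the left and right of these intervals. On a path from $b_i$, every link costs at least the increase of $\psi$ applied to coordinate $i$. Reaching $t\mathbf e_i+R\mathbf e_{i'}$, with $\frac12\le t\le m+\frac12$, thus costs $\psi(t)$. The remaining distance to $x$ is given by $\gamma_i^-$, so
$$\gamma_H(b_i,x)=\min_t\big(\psi(t)+\theta|x_i-t|\big)+R-x_{i'}=\psi(x_i)+R-x_{i'}.\tag{3}$$

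The minimizers of $\sum_i(\psi(x_i)-\mu_{j_i}x_i)$ form the cube $Q$. By (3) and Lemma 3, $Q$ is selectable. Since $\gamma_i^+$ is even and convex in $y_i$, the minimum in (2) is attained on $Q$ by $j=j_i$. So $\sum_i\gamma_H(a_i,\cdot)=G+n/4$ on $Q$, and $\{x^*\}$ is selectable. This instance has $2^n+2n$ demand points and $2nm$ segments.

Finally, take $r$ proportional to $\delta$. If $L\le M$, use the first instance with $m=\lfloor(M-2^n)/n\rfloor$. Otherwise use the second with $m=\lfloor L/(2n)\rfloor$. □

Any two segments in this construction share at most one point, so for $n=2$ the instances belong to the model of [13].

## 5 The planar problem with high-speed polygons

We now allow two-dimensional members of $H$. Let $E\ge1$ bound the total number of linear inequalities describing $H$.

**Theorem 10.** *For $n=2$, every polyhedral gauge and arbitrary convex high-speed polyhedra, there is an FDS of size $O(\delta^2M^2E^{56})$.*

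*Proof.* We first make the instance bounded. Let $\rho=\max_{m,m'}\gamma(a_m-a_{m'})$. An optimal location $x$ is within high-speed distance $\rho$ of some demand point, since otherwise $f_H(x)>f_H(a_1)$. So $\gamma_H(a_m,x)\le2\rho$ for all $m$, and the corresponding shortest paths lie in $D+(2\rho/\lambda_{\min})\mathcal B$.

Choose a triangle $\Omega$ containing this set in its interior, and replace each $h$ by $h\cap\Omega$, discarding empty sets and single points. No distance decreases, and distances from $D$ to optimal locations are unchanged. So the optimal locations stay the same, for all weights.

Fix $a\in D$ and put $u=\gamma_H(a,\cdot)$. Cut $\Omega$ along the $E$ lines describing $H$, and triangulate with $a$ as an additional vertex. This gives the setting of Section 3.2 with $N=O(E^2)$. Let $\mathcal G_a$ consist of the lines through the edges and of the lines of Lemma 6(a), for all vertices $v$ and all $\sigma\in\Sigma_v$. Then
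$$|\mathcal G_a|=O(N\cdot NK^2\cdot\delta K)=O(\delta N^{14}).$$

We show that $u$ is capped at every $x\in\Omega\setminus\bigcup\mathcal G_a$. Such a point lies in the interior of a triangle $T$. Take a reduced path from $a$ to $x$, and let $[z_0,\dots,z_k]$ be its part starting at the last vertex $v=z_0$ of the triangulation that it visits. The points $z_1,\dots,z_{k-1}$ lie in relative interiors of edges.

**All links of this part cross triangles.** By (R2) they follow a sleeve $\sigma$ from $v$, and $k\le K+1$ by Lemma 5. Lemma 6(b) gives $\sigma'\in\Sigma_v$ ending in $T$ with
$$u(x)\ge u(v)+g_\sigma(x)\ge u(v)+g_{\sigma'}(x).$$
On the other hand, $u\le u(v)+g_{\sigma'}$ on $T$. Since $g_{\sigma'}$ is affine near $x$, this function caps $u$.

**Some link lies in an edge.** Let $[z_{j-1},z_j]$ be the last such link, so that $1\le j<k$. Replace $z_k=x$ by a nearby point $y$. Then move $z_{k-1},\dots,z_j$ in turn along their edges so that each following link keeps its direction. This is possible because these links cross triangles and hence are not parallel to the edges on which they start.

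The new points depend affinely on $y$. Each changed link, including $[z_{j-1},z_j]$, stays in its triangle or edge, and its vector is a positive multiple of the old one. The length of the path is therefore affine in $y$, and it caps $u$ at $x$.

Now apply Lemma 2 to $\mathcal G=\bigcup_{a\in D}\mathcal G_a$, which has $O(\delta ME^{28})$ lines. □

We have not tried to optimize the exponent of $E$. The factor $\delta^2M^2$ is optimal by Theorem 9 with $L=0$.

## 6 High-speed surfaces in the rectangular metric

Let $n\ge3$ and $\gamma=l_1$. We show that Theorems 7 and 10 have no common generalization. The construction uses path splitting, which Canny and Reif [3] introduced to prove NP-hardness of shortest paths among obstacles in $\mathbb R^3$; see also [16].

Put $\mathbf 1=\mathbf e_1+\mathbf e_2+\mathbf e_3$. Given positive numbers $s_1,\dots,s_k$, let $b_0=0$ and $b_i=b_{i-1}+s_i(\mathbf e_1+\mathbf e_2)$. Let $H_0$ consist of the following two-dimensional *bands*, for $i=1,\dots,k$.

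| band | factor | forward vector |
|---|---|---|
| $[b_{i-1},\,b_{i-1}+s_i\mathbf e_1]+\mathbb R\mathbf 1$ | $1/4$ | $\mathbf e_1$ |
| $[b_{i-1}+s_i\mathbf e_1,\,b_i]+\mathbb R\mathbf 1$ | $1/4$ | $\mathbf e_2$ |
| $[b_{i-1},\,b_i]+\mathbb R\mathbf 1$ | $1/2$ | $-\mathbf e_3$ |

Write $x(t)=b_k-t\mathbf 1$ and $\phi(y)=(y_1+y_2-2y_3)/4$. Note that $\phi(\mathbf 1)=0$.

**Lemma 11.** *For $0\le i\le k$ and $t_0,t\in\mathbb R$ we have $\gamma_{H_0}(b_i-t_0\mathbf 1,x(t))\ge\phi(b_k-b_i)$. Equality holds if and only if $t-t_0=\sum_{j\in J}s_j$ for some $J\subseteq\{i+1,\dots,k\}$.*

*Proof.* A link with vector $y\ne0$ that lies in no band costs $\|y\|_1>\phi(y)$. A link carried by a band with forward vector $d$ has $y=\alpha d+\beta\mathbf 1$, and
$$\|y\|_1=|\alpha\pm\beta|+2|\beta|\ge|\alpha|+|\beta|.$$
The factor of the band equals $\phi(d)$. So the link costs at least $\phi(y)$, with equality exactly if $\beta=0$ and $\alpha\ge0$. Summing over the links gives the inequality. Equality holds exactly for paths that move within bands along their forward vectors.

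Modulo $\mathbb R\mathbf 1$, the bands are the sides of $k$ triangles in a row, which meet only in the images of the points $b_j$. From $b_{j-1}-\tau\mathbf 1$, a forward path therefore has two ways to pass the $j$-th triangle. It moves by $s_j\mathbf e_1$ and then by $s_j\mathbf e_2$ to $b_j-\tau\mathbf 1$, or it moves by $-s_j\mathbf e_3$ to $b_j-(\tau+s_j)\mathbf 1$. As shortest paths exist, the claim follows. □

To make exponentially many points optimal, we add sawtooth functions with doubling periods. Such sums are known to interpolate parabolas, see for example [18].

**Theorem 12.** *Let $n\ge3$ and $\gamma=l_1$.*

(a) *For each $k\ge1$ there is an instance with $k+2$ demand points, $3k$ bands and one high-speed line in which every FDS has at least $2^k-1$ points.*

(b) *Computing the optimal value is NP-hard, already for two demand points and bands with factors $1/4$ and $1/2$.*

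*Proof.* (a) Take $s_i=2^{i-1}$. The demand points are $x(0)$, $x(2^k)$ and $a_i=b_i-2^{i-1}\mathbf 1$ for $1\le i\le k$. Let $S_i$ be the set of odd multiples of $2^{i-1}$ in $[0,2^k]$, and put $\phi_i=\phi(b_k-b_i)$. By Lemma 11, the function $t\mapsto\gamma_{H_0}(a_i,x(t))$ has minimum $\phi_i$, attained exactly on $S_i$. Lemma 3(a) gives $\kappa>0$ with
$$\gamma_{H_0}(a_i,x(t))\ge\phi_i+\kappa\operatorname{dist}(t,S_i)\qquad\text{for all } i \text{ and } t.$$

Obtain $H$ by adding the line $x(\mathbb R)$ with a factor $\mu<\min\{1/4,\kappa/3\}$. A path from $a_i$ to $x(t)$ whose first point on this line is $x(t')$ has length at least
$$\phi_i+\kappa\operatorname{dist}(t',S_i)+3\mu|t-t'|\ \ge\ \phi_i+3\mu\operatorname{dist}(t,S_i).$$
The right-hand side is attained by entering the line at a nearest $t'\in S_i$. Hence
$$\gamma_H(a_i,x(t))=\phi_i+3\mu\operatorname{dist}(t,S_i).\tag{4}$$

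The distance is symmetric and $\mu$ is the strictly smallest factor. So the sum of the distances from $x(0)$ and $x(2^k)$ selects the segment $Z=x([0,2^k])$. On $Z$ these distances are $3\mu t$ and $3\mu(2^k-t)$. Up to a constant, every linear function of $t$ is therefore a combination on $Z$. By (4), so is
$$\Psi(t)=\sum_{i=1}^k2^i\operatorname{dist}(t,S_i).$$

The function $\Psi$ is linear between consecutive integers. Let $t\in\{1,\dots,2^k-1\}$ be an odd multiple of $2^{i-1}$. At $t$, the slope of $\operatorname{dist}(\cdot,S_j)$ jumps by $+2$ if $j=i$, by $-2$ if $j<i$, and not at all if $j>i$. So the slope of $\Psi$ jumps by
$$2\Big(2^i-\sum_{j=1}^{i-1}2^j\Big)=4.$$
Thus $\Psi$ is convex on $[0,2^k]$ with a kink at every interior integer. After a suitable linear function is added, any prescribed interior integer is the unique minimizer. By Lemma 3, the points $x(1),\dots,x(2^k-1)$ belong to every FDS.

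(b) Given an instance $s_1,\dots,s_k,t$ of SUBSET SUM, take $H_0$ and the demand points $b_0$ and $x(t)$ with unit weights. By symmetry and the triangle inequality, the optimal value is $\gamma_{H_0}(b_0,x(t))$. By Lemma 11 it equals $\phi(b_k)$ if and only if $t$ is a subset sum. □

For fixed $n$, the instances in (a) have constant $\delta$ and $E=O(k)$. Together with Corollary 8 and Theorem 10, this proves the classification stated in the introduction.

## 7 Conclusion

For Weber problems with a polyhedral gauge and high-speed curves we determined the worst-case order of a smallest FDS in every fixed dimension. In the plane this replaces the bound $O(\delta^4L^4M^2)$ of [13] by the optimal $O(\delta^2(M+L)^2)$. Dominating sets of polynomial size also exist for planar high-speed polygons, but in general not for high-speed surfaces in dimension three or more.

The true dependence on $E$ in Theorem 10 remains open; Theorem 9 shows that it is at least quadratic. It would also be interesting to know whether Theorem 12(a) holds with a bounded number of demand points.
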